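# EFFICIENT ESTIMATORS WITHOUT SMOOTHNESS OF THE DENSITY: RANKS, SYMMETRY AND INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stone showed that a center of symmetry can be estimated efficiently with no regularity conditions on the distribution. We obtain results of this kind for two families of models generated by groups.

The first family consists of symmetry under a compact subgroup of a Lie group, the two-sample problem for a Lie group, linear regression with independent errors, and independent component analysis. In each, one estimator attains the semiparametric information bound at every distribution satisfying the usual identifiability condition. No density or moment is required, and the information may be infinite.

In the second family the coordinates are observed on unknown increasing scales. We show that the ranks are locally asymptotically normal, with exactly the efficient information, along every family that is differentiable in quadratic mean at a distribution with continuous margins. We deduce that efficient rank estimators exist in every copula or transformation model with continuous margins that is identifiable, is regular in its parameter, and has nonsingular efficient information. No smoothness of the density in the response is assumed.

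## 1. Introduction and summary of results

Let $X_1,\dots,X_n$ be a sample from a distribution symmetric about $\theta$, with Fisher information $\mathscr I\le\infty$ for location. Stone [28] constructed a single estimator such that $\mathscr L(n^{1/2}(\hat\theta_n-\theta))\to N(0,1/\mathscr I)$ for every such distribution. He expected a similar result for two samples and suggested the study of other parameters.

The theory that grew from this work and that of Stein [27] supplies an information bound in great generality [3]. Constructions that attain the bound usually need smoothness and tail conditions, and in some models the bound is unattainable without further conditions [25]. We will show that smoothness and tail conditions can be dropped in several of the principal models generated by groups.

We first need a definition of efficiency that allows infinite information. A family $P_t$ with $P_0=P$ has *score* $\ell\in L^2_0(P)$, the space of square integrable functions of mean zero, if

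$$\big\|\sqrt{dP_t}-\sqrt{dP}-\tfrac12t\ell\sqrt{dP}\big\|=o(t)\qquad\text{as } t\to0. \tag{1.1}$$

The norm is that of $L^2$ of any measure dominating the distributions involved.

A model consists of classes $\mathscr P_\theta$ of distributions, where $\theta$ ranges over a $k$-dimensional manifold $\Theta$. Manifolds are smooth and second countable, and formulas are read in a chart. Let $P\in\mathscr P_\theta$. We call $(a,\ell)$ a *tangent pair* if some family $P_t\in\mathscr P_{\theta_t}$ through $P$, with $\theta_t=\theta+ta+o(t)$, has score $\ell$. An estimator is *efficient at* $P$ if

$$n^{1/2}(\hat\theta_n-\theta)=n^{-1/2}\sum_{l=1}^n\psi(X_l)+o_p(1), \tag{1.2}$$

where $\psi\in L^2_0(P)^k$ and, with $\Sigma=E\psi\psi^T$,

$$E\psi\ell=a\ \text{ for all tangent pairs }(a,\ell),\qquad (\Sigma c,\,c\cdot\psi)\ \text{ is a tangent pair for all }c\in\mathbb R^k. \tag{1.3}$$

The first condition makes the estimator regular. By the second, a positive asymptotic variance $c^T\Sigma c$ is the Cramér–Rao bound of an actual one-dimensional submodel, so it cannot be improved in the sense of Hájek [15]. If $c^T\Sigma c=0$, the error in $c\cdot\hat\theta_n$ is $o_p(n^{-1/2})$.

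Consider the following four models. In each, the last sentence is an identifiability condition on the true distribution.

**(S) Symmetry.** A Lie group $G$ acts smoothly on a manifold, and $K$ is a compact subgroup. The distribution is invariant under a conjugate $gKg^{-1}$, which is the parameter. It is invariant under no other conjugate of $K$.

**(T) Two samples.** A Lie group $G$ acts smoothly on a manifold. We observe $(Z,Y)$, where $Z\in\{0,1\}$ is nondegenerate and the law of $Y$ given $Z=1$ is the image under $\theta\in G$ of its law $F_0$ given $Z=0$. Only the identity of $G$ preserves $F_0$.

**(R) Regression.** We observe $(Z,Y)$, where $Y=\theta\cdot Z+\varepsilon$ and $\varepsilon$ is independent of $Z$. The law of $Z$ is not concentrated on an affine hyperplane.

**(I) Independent components.** We observe $AS$, where $A$ is a nonsingular matrix and $S$ has independent components. The parameter is $A$ up to the order and scale of its columns. The components are nondegenerate and at most one is normal.

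**THEOREM 1.1.** *In each of the models* (S), (T), (R) *and* (I) *there is a nonrandomized estimator that is efficient at every distribution satisfying the identifiability condition.*

Model (S) includes Stone's problem, the center and shape of an elliptical law, and a plane of mirror symmetry. Model (T) includes changes of location and scale and rigid motions. In (R),

$$c^T\Sigma c=\sup_{a\ne0}\frac{(c\cdot a)^2}{\mathscr I\operatorname{Var}(a\cdot Z)},$$

where $\mathscr I$ is the information of $\varepsilon$ and either factor in the denominator may be infinite. For a shift between two samples with $P(Z=1)=\rho$, this gives the variance $1/(\rho(1-\rho)\mathscr I)$ for all error distributions.

Our principal results concern a group of infinite dimension. Stone required that an estimator not depend on the unit of measurement. If the scale of each coordinate is known only up to an increasing function, the same requirement leaves us with the ranks.

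Let $X=(Y,Z)\in\mathbb R^d\times\mathbb R^p$, where $p=0$ is allowed. The *margins* are the distribution functions $F_1,\dots,F_d$ of the coordinates of $Y$. When they are continuous, set $U_i=F_i(Y_i)$ and call the law of $(U,Z)$ the *copula* of $P$. We identify the $L^2$ spaces of distributions with the same copula. Let $R_n$ consist of the $d$ vectors of ranks together with $Z_1,\dots,Z_n$. Let $\mathscr T$ be the set of scores of those families through $P$ that have continuous margins and constant copula.

**THEOREM 1.2.** *Let $P$ be any distribution with continuous margins. Then $\mathscr T$ is a closed linear subspace of $L^2_0(P)$. Let $P_t$ be any family through $P$ with score $\ell$, and let $\ell^*$ be the projection of $\ell$ on $\mathscr T^\perp$. For fixed $t$, the logarithm of the likelihood ratio of $R_n$ for $P_{t/\sqrt n}$ against $P$ equals, under $P$,*

$$t\,n^{-1/2}\sum_{l=1}^n\ell^*(X_l)-\tfrac12t^2\|\ell^*\|^2+o_p(1). \tag{1.4}$$

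Thus the ranks lose exactly the information that is lost by not knowing the margins.

Now let $\Theta\subset\mathbb R^k$ be open. Let $Q_\theta(\cdot\mid z)$ be known distributions on $\mathbb R^d$ with continuous margins and densities $q_\theta(\cdot\mid z)$ with respect to some $\sigma$-finite measure $\lambda$. We assume that

$$\sqrt{q_\theta(\cdot\mid z)}\ \text{ is differentiable in }\theta\text{ in }L^2(\lambda),\text{ and it and its derivative are continuous in }(\theta,z). \tag{1.5}$$

Let $Q_{\theta,\nu}$ be the joint law when $Z$ has law $\nu$. Let $\mathscr P_\theta$ consist of all distributions with continuous margins that have the copula of $Q_{\theta,\nu}$ for some $\nu$. The *rank likelihood* $\Lambda_n(\theta)$ is the conditional probability of the observed ranks given the covariates.

**THEOREM 1.3.** *Assume* (1.5). *There is a nonrandomized estimator, depending only on $R_n$, that is efficient at every $P\in\mathscr P_\theta$ whose covariate law $\nu$ satisfies the following conditions.*

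(a) *The supremum over a neighborhood of $\theta$ of the trace of the Fisher information of $Q_\tau(\cdot\mid z)$ is $\nu$-integrable.*

(b) *For $\tau\neq\theta$ the copulas of $Q_{\tau,\nu}$ and $Q_{\theta,\nu}$ differ.*

(c) *The matrix $\mathscr I^*=E\ell^*\ell^{*T}$ is nonsingular, where $\ell$ is the score vector of $Q_{\theta,\nu}$.*

*Its influence function is $\psi=(\mathscr I^*)^{-1}\ell^*$.*

*Under the same conditions, let $w$ be a continuous prior density with compact support in $\Theta$ and $w(\theta)>0$. Then the mean $\tilde\theta_n$ of the posterior proportional to $w\Lambda_n$ is also efficient. The total variation distance between this posterior and $N(\tilde\theta_n,(n\mathscr I^*)^{-1})$ tends to zero in probability.*

**COROLLARY 1.1.** *The conclusions of Theorem* 1.3 *hold in the following models.*

(i) *Any family of distinct copulas* ($p=0$) *that satisfies* (1.5) *and has nonsingular Fisher information, with arbitrary unknown continuous margins.*

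(ii) *The model $H(Y)=\theta\cdot Z+\varepsilon$, where $H$ is unknown and strictly increasing, $Z$ has a finite nonsingular covariance matrix, and $\varepsilon$ is independent of $Z$ with a known positive density of finite Fisher information.*

The copulas in (i) may have singular components, and their densities may be unbounded or discontinuous.

Special cases of Theorem 1.1 are classical. Beran [1] treated the two-sample shift with finite information. For regression see Bickel [2] and Koul and Susarla [21], and for elliptical densities see [2]. Chen and Bickel [8] attained the bound in (I) under smoothness and tail conditions. Recent work on Stone's problem [10, 13, 30] concerns finite samples. Our results, like Stone's, are limit theorems at each fixed distribution. Unlike his estimator, those of Theorem 1.1 are not claimed to be exactly equivariant.

Theorem 1.2 goes back to Hájek [14] when $d=1$ and $Y$ is independent of $Z$ under $P$. Bickel and Ritov [4] treated transformation models with $d=1$ under further regularity conditions. Hallin and Werker [16] studied the general relation between invariance and efficiency. For Gaussian copulas, local asymptotic normality of the ranks is due to Hoff, Niu and Wellner [19], and efficient rank estimators to Segers, van den Akker and Werker [26]. The usual pseudo-likelihood estimator of a copula parameter is in general inefficient [12]. Sieve and nonparametric likelihood estimators attain the bound under smoothness and boundedness conditions [9, 31]. For inference from the rank likelihood see Pettitt [24] and Hoff [18]. To our knowledge, Theorems 1.2 and 1.3 are new even for general smooth copula families.

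We now describe the method. Each model is determined by countably many equations $\int h_j(\cdot\,;\theta)\,dP^{r_j}=0$ with bounded kernels. We combine a slowly growing number of them by regularized least squares. This idea comes from the method of moments: see Chamberlain [7], Carrasco and Florens [6], and especially Newey [23], who reduces efficiency to a spanning condition.

The difficulty is to verify such a condition without regularity. We must show that a solution of the linearized equations is the score of an actual family in the model. We do this by turning the solution into a location problem. For the ranks, a solution determines a vector field that need not be Lipschitz. We cut each axis at the zeros of the field and choose a new scale on each piece so that the field becomes a shift. Huber's variational form of the Fisher information [20], which Stone also used, then applies.

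Section 2 treats shifts, and Section 3 proves Theorem 1.2. The estimator is constructed in Section 4. Theorem 1.3 and its corollary are proved in Section 5, and Theorem 1.1 in Section 6.

## 2. Properties of shifted distributions

Sample spaces are separable metric spaces, $\Phi P$ is the image of $P$ under $\Phi$, and $\hat P_n$ is the empirical distribution. Two consequences of (1.1) will be used repeatedly:

$$P(B_t)=o(t^2)\ \text{ implies }\ P_t(B_t)=o(t^2); \tag{2.1}$$

$$\text{changing }P_t\text{ by }o(t^2)\text{ in total variation does not change its score.} \tag{2.2}$$

The first follows by restricting the norm in (1.1) to $B_t$. The second holds because squared Hellinger distance is at most $L^1$ distance.

The *influence function* of a bounded kernel $h$ of $r$ arguments is $u(x)=\sum_{l=1}^r(E[h\mid X_l=x]-Eh)$. Since (1.1) implies differentiability in total variation,

$$\frac d{dt}\int h\,dP_t^r\,\Big|_{t=0}=Eu\ell . \tag{2.3}$$

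By Hoeffding's projection [17],

$$E\Big|\int h\,d\hat P_n^r-\int h\,dP^r-\int u\,d\hat P_n\Big|\le C_r\,n^{-1}\sup|h|. \tag{2.4}$$

**PROPOSITION 2.1.** *Let $\Phi_t$ be bimeasurable bijections such that $\Phi_t^{-1}x\to x$ for all $x$ and $\Phi_tP\to P$ in Hellinger distance as $t\to0$. Then*

$$\big\|(\ell\circ\Phi_t^{-1})\sqrt{d\Phi_tP}-\ell\sqrt{dP}\big\|\to0,\qquad \ell\in L^2(P). \tag{2.5}$$

*If $\Phi_tP$ has score $s$ and $P_t$ has score $\ell$, then $\Phi_tP_t$ has score $\ell+s$.*

PROOF. For bounded continuous $\ell$, (2.5) follows by dominated convergence. Such functions are dense, and both terms in (2.5) are linear isometries in $\ell$. This proves (2.5). Taking images in (1.1) gives

$$\sqrt{d\Phi_tP_t}=\sqrt{d\Phi_tP}+\tfrac12t(\ell\circ\Phi_t^{-1})\sqrt{d\Phi_tP}+o(t),$$

and the second assertion follows. ∎

For translations of the line, the next result combines theorems of Huber [20] and Hájek [15]. Related statements occur in the theory of differentiable measures [5].

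**PROPOSITION 2.2.** *Let $T_t$, $t\in\mathbb R$, be a continuous flow. Let $\mathscr D$ be a class of bounded measurable functions that determines finite signed measures and is closed under composition with each $T_t$. Suppose that for $g\in\mathscr D$ the function $t\mapsto g(T_tx)$ has a bounded continuous derivative $(Vg)(T_tx)$. If $s\in L^2(P)$ and*

$$\int Vg\,dP=\int gs\,dP,\qquad g\in\mathscr D, \tag{2.6}$$

*then $T_tP$ has score $s$. If $s=0$, then $T_tP=P$ for all $t$.*

PROOF. Apply (2.6) to $g\circ T_v$ and integrate over $v$. This gives the identity of measures

$$T_tP-P=\int_0^tT_v(sP)\,dv, \tag{2.7}$$

which implies $Es=0$ and the last assertion.

Set $\mu=\int e^{-|v|}T_vP\,dv$. If $\mu(B)=0$, then $T_vP(B)=T_v(sP)(B)=0$ for almost all $v$. By (2.7), $T_tP(B)$ is then constant in $t$ and hence zero. Thus $\mu$ dominates every $T_tP$.

Let $p_0=dP/d\mu$, and let $\dot p_v$ be a jointly measurable density of $T_v(sP)$. Then $p_t=p_0+\int_0^t\dot p_v\,dv$ is a density of $T_tP$. At almost every $x$ it is nonnegative and locally absolutely continuous in $t$. Also $\dot p_v=(s\circ T_{-v})p_v$ almost everywhere. Apply the chain rule to $(p_t+\epsilon)^{1/2}$ and let $\epsilon\downarrow0$ to obtain

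$$\sqrt{p_t}-\sqrt{p_0}=\tfrac12\int_0^t(s\circ T_{-v})\sqrt{p_v}\,dv .$$

Dominated convergence applies because the integrand has norm $\|s\|$ in $L^2(\mu)$ for every $v$. For the same reason $\|\sqrt{p_t}-\sqrt{p_0}\|\le|t|\,\|s\|/2$. By (2.5) the integrand tends to $s\sqrt{p_0}$ in $L^2(\mu)$ as $v\to0$, which proves (1.1). ∎

## 3. Properties of the ranks

Let $P$ have continuous margins and copula $C$. For $r\ge0$ and $i(1),\dots,i(r)\in\{1,\dots,d\}$, define a function of $r+1$ observations by

$$\pi(y_0,\dots,y_r)=\prod_{l=1}^r1\{y_{l,i(l)}<y_{0,i(l)}\}. \tag{3.1}$$

Let $b$ be continuous with compact support in $\mathbb R^p$. The kernel $b(z_0)\pi$ has expectation $Eg(U,Z)$, where $g(u,z)=b(z)\prod_iu_i^{k_i}$ and $k_i=\#\{l:i(l)=i\}$. These expectations determine $C$. Let $\mathscr R$ be the closed span of the influence functions of all such kernels.

Up to an additive constant, the influence function of $b(z_0)\pi$ is

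$$g(u,z)+\sum_iE\big[\partial_ig(U,Z)\,1\{u_i<U_i\}\big].$$

Hence $s\in L^2_0(C)$ is orthogonal to $\mathscr R$ if and only if, for all such $g$,

$$Egs=\sum_{i=1}^dE\,A_i(U_i)\,\partial_ig,\qquad\text{where }A_i(u)=-E\big[s\,1\{U_i<u\}\big]. \tag{3.2}$$

Each $A_i$ is absolutely continuous on $[0,1]$ and vanishes at $0$ and $1$.

**THEOREM 3.1.** *Let $s\in L_0^2(C)$ be orthogonal to $\mathscr R$. There are increasing homeomorphisms $\Phi_{t,i}$ of $(0,1)$, with $\Phi_{t,i}^{-1}(u)\to u$ as $t\to0$, such that $\Phi_tC$ has score $s$. Here $\Phi_t(u,z)=(\Phi_{t,1}(u_1),\dots,\Phi_{t,d}(u_d),z)$.*

PROOF. Let $N_i$ be the zero set of $A_i$ in $(0,1)$. On each component interval $I$ of its complement, choose a function $v_I$ with $v_I'=1/A_i$. It maps $I$ monotonically onto an open interval, which need not be the whole line.

We first extend (3.2) to test functions supported on these pieces. For polynomials $\gamma_i$ and $\delta_i=A_i\gamma_i'$, (3.2) reads

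$$E\Big[s\,b(Z)\prod_i\gamma_i(U_i)\Big]=\sum_iE\Big[b(Z)\,\delta_i(U_i)\prod_{j\ne i}\gamma_j(U_j)\Big]. \tag{3.3}$$

This identity makes sense for bounded $\gamma_i$ and integrable $\delta_i$. Since the margins are uniform, it is preserved when, in one coordinate, $\gamma_i$ converges boundedly almost everywhere and $\delta_i$ converges in $L^1(0,1)$. It therefore holds for absolutely continuous $\gamma_i$ with $\delta_i=A_i\gamma_i'$.

Let $\chi$ be a smooth function that is $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. Set $\chi_\epsilon=\chi(A_i/\epsilon)$. Then

$$|A_i\chi_\epsilon'|\le2\sup|\chi'|\;|A_i'|\,1\{0<|A_i|\le2\epsilon\},$$

which tends to zero in $L^1(0,1)$ as $\epsilon\downarrow0$. Let $\eta\in C_c^1(\mathbb R)$, and let $\kappa$ be a polynomial. The functions $1_I\chi_\epsilon\,\eta(v_I)$ and $(1-\chi_\epsilon)\kappa$ are absolutely continuous, the first because $\chi_\epsilon$ vanishes near the ends of $I$. Let $\epsilon\downarrow0$ in one coordinate after another. We find that (3.3) holds whenever each pair $(\gamma_i,\delta_i)$ has one of the forms

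$$\big(1_I\,\eta(v_I),\ 1_I\,\eta'(v_I)\big),\qquad\big(1_{N_i}\kappa,\ 0\big). \tag{3.4}$$

Next we form a location family. Let $M_i$ be the disjoint topological union of $N_i$ and one copy of $\mathbb R$ for each component $I$. Embed $(0,1)$ in $M_i$ by the identity on $N_i$ and by $v_I$ on $I$. This gives a Borel isomorphism $\iota$ of $(0,1)^d\times\mathbb R^p$ onto a Borel subset of $M=M_1\times\dots\times M_d\times\mathbb R^p$.

Let $T_t$ shift every copy of $\mathbb R$ by $t$, leaving the sets $N_i$ and the coordinate $z$ fixed. Let $\mathscr D$ consist of the products of $b(z)$ with one factor for each $i$. That factor is either a $C^1_c$ function on one line of $M_i$ or a polynomial on $N_i$, and it is zero elsewhere. This class is closed under the flow and determines finite signed measures on $M$. Equation (3.3) for the pairs (3.4) is exactly (2.6) for $\iota C$. By Proposition 2.2, $T_t\iota C$ has score $s\circ\iota^{-1}$.

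The shift may carry mass outside the range of $\iota$, so it remains to correct it. For $t\neq0$, let $E_{t,i}$ be the set of $u$ that lie in some component $I$ with $v_I(u)+3t$ or $v_I(u)-3t$ outside $v_I(I)$. Its Lebesgue measure is at most the total mass that $T_{3t}\iota C$ and $T_{-3t}\iota C$ give to the complement of the range of $\iota$. By (2.1) this is $o(t^2)$.

Write $v_I(I)=(\alpha,\beta)$. Extend the shift by $t$ on $(\alpha+3|t|,\beta-3|t|)$ to an increasing homeomorphism of $(\alpha,\beta)$, by linear interpolation near finite endpoints. If the smaller interval is empty, use the identity. Transfer this map to $I$ by means of $v_I$. Together with the identity on $N_i$, these maps define an increasing bijection $\Phi_{t,i}$ of $(0,1)$, which is therefore a homeomorphism. For fixed $u\in I$ and small $t$ we have $\Phi_{t,i}^{-1}(u)=v_I^{-1}(v_I(u)-t)$, which tends to $u$.

Finally, $\iota\Phi_t(u,z)=T_t\iota(u,z)$ unless $u_i\in E_{t,i}$ for some $i$. Thus $\iota\Phi_tC$ and $T_t\iota C$ differ by $o(t^2)$ in total variation. The theorem follows from (2.2). ∎

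Let $q$ apply the quantile function of $F_i$ to the $i$th coordinate and leave $z$ fixed. These quantile functions are strictly increasing, and $P=qC$. Strictly increasing maps of the coordinates preserve ranks, continuity of the margins and the copula. The families $q\Phi_tC$ therefore show that $\mathscr R^\perp\subset\mathscr T$. The reverse inclusion follows from (2.3). Hence

$$\mathscr T=\mathscr R^\perp . \tag{3.5}$$

**PROPOSITION 3.1.** *Let $P_t$ be a family through $P$ with score $\ell$. There are maps $H_t$, strictly increasing in each coordinate of $y$ separately and leaving $z$ fixed, such that $H_tP_t$, $t\ne0$, is a family through $C$ with score $\ell^*$.*

PROOF. For small $t\ne0$, choose a relatively open set $O\subset[0,1]$ of measure at most $t^4$ that contains $0$, $1$ and the countably many values that $F_i$ takes more than once. For each component $O'$ of $O$, replace $F_i$ on the open interval $\{y:F_i(y)\in O'\}$ by an increasing homeomorphism onto $O'\cap(0,1)$. The result is a strictly increasing map of $\mathbb R$ into $(0,1)$. Let $G_t$ apply these maps to the $d$ coordinates.

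The map $qG_t$ is the identity outside a set of $P$-probability at most $dt^4$. By (2.1) and (2.2), $qG_tP_t$ has score $\ell$. Since $q$ is a Borel isomorphism onto its range, $G_tP_t$ is a family through $C$ with score $\ell$. Take $\Phi_t$ from Theorem 3.1 with $s=\ell^*-\ell$. By Proposition 2.1, $H_t=\Phi_tG_t$ has the required property. ∎

PROOF OF THEOREM 1.2. The first assertion follows from (3.5). For the second we use a conditioning argument of the kind found in [22] and [4].

Set $P_t^*=qH_tP_t$. This family has score $\ell^*$ at $P$, and it gives $R_n$ the same law as $P_t$ does. Let $L_n$ be the likelihood ratio of the whole sample for $P^*_{t/\sqrt n}$ against $P$. By the standard expansion under (1.1) ([29], Theorem 7.2), $\log L_n$ has the form (1.4). The limit law of $L_n$ has mean one and $EL_n\le1$. Hence $EL_n\to1$ and the $L_n$ are uniformly integrable.

For a kernel $h=b(z_0)\pi$, the statistic $\int h\,d\hat P_n^{r+1}$ is a function of $R_n$. Since $\ell^*\in\mathscr R$, (2.4) and a diagonal argument show that $n^{-1/2}\sum\ell^*(X_l)$ differs by $o_p(1)$ from a function of $R_n$. The same is then true of $L_n$. Truncation and uniform integrability give $E|L_n-E(L_n\mid R_n)|\to0$.

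The likelihood ratio of $R_n$ exceeds $E(L_n\mid R_n)$ by a nonnegative variable of mean at most $1-EL_n$. It therefore differs from $L_n$ by $o(1)$ in $L^1$. Since $\log L_n=O_p(1)$, this proves (1.4). ∎

## 4. Estimators based on unbiased kernels

Let $h_j(x_1,\dots,x_{r_j};\tau)$, $j\ge1$, be measurable kernels with $|h_j|\le1/r_j$. Assume that $\tau\mapsto h_j(\cdot\,;\tau)$ is continuously differentiable on $\Theta$ in the supremum norm. Set

$$e_j(\tau,P)=\int h_j(\cdot\,;\tau)\,dP^{r_j}.$$

Let $D_j(\tau,P)$ be the gradient of $e_j$ in $\tau$, and let $u_j(\cdot\,;\tau,P)$ be the influence function of $h_j(\cdot\,;\tau)$. We omit the arguments when they are $(\theta,P)$. Note that $\|u_j\|\le1$. We consider distributions $P$ such that

$$e_j(\tau,P)=0\text{ for all }j\text{ if and only if }\tau=\theta, \tag{4.1}$$

$$\text{the vectors }D_j\text{ span }\mathbb R^k. \tag{4.2}$$

Let $\mathscr S$ be the closed span of the $u_j$. Call $(a,\ell)\in\mathbb R^k\times L_0^2(P)$ a *formal pair* if

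$$D_j\cdot a+Eu_j\ell=0\qquad\text{for all }j. \tag{4.3}$$

**THEOREM 4.1.** *There is an estimator, depending on the data only through the values of the kernels, with the following property. At every $P$ satisfying* (4.1) *and* (4.2), *it has an expansion* (1.2) *in which the components of $\psi$ lie in $\mathscr S$ and* (1.3) *holds with formal pairs in place of tangent pairs.*

PROOF. We first identify $\psi$. For a finitely supported sequence $\beta$ write $u(\beta)=\sum\beta_ju_j$ and $D(\beta)=\sum\beta_jD_j$. Let $\mathscr S_0$ be the closure of $\{u(\beta):D(\beta)=0\}$. By (4.2), the closure of $\{u(\beta):D(\beta)=-c\}$ is a coset of $\mathscr S_0$. Its element of least norm is orthogonal to $\mathscr S_0$ and linear in $c$. Write this element as $c\cdot\psi$.

If $(a,\ell)$ is formal and $D(\beta)=-c$, then $Eu(\beta)\ell=c\cdot a$. Hence $E\psi\ell=a$. Also $u_j+D_j\cdot\psi\in\mathscr S_0$, so $Eu_j(c\cdot\psi)=-D_j\cdot\Sigma c$. Hence $(\Sigma c,c\cdot\psi)$ is formal.

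Next we construct a preliminary estimator. The bias of $e_j(\tau,\hat P_n)$ is at most $\min(r_j/n,2/r_j)\le2n^{-1/2}$, and changing one observation changes it by at most $2/n$. Thus $E|e_j(\theta,\hat P_n)|\le3n^{-1/2}$. The function

$$\Gamma_n(\tau)=\sum_j2^{-j}|e_j(\tau,\hat P_n)|$$

therefore satisfies $\Gamma_n(\theta)=O_p(n^{-1/2})$. It converges in probability, uniformly on compact sets, to a continuous function whose only zero is $\theta$.

Cover $\Theta$ by sets $B_1,B_2,\dots$, each a closed ball in a chart. Select the first of $B_1,\dots,B_n$ on which $\min\Gamma_n\le n^{-1/4}$, or $B_1$ if there is none. Let $\bar\theta_n$ be the first point, in a fixed dense sequence in that ball, at which $\Gamma_n$ is within $1/n$ of its minimum over the ball.

With probability tending to one, the selected ball is the first ball $B$ containing $\theta$. It follows that $\Gamma_n(\bar\theta_n)=O_p(n^{-1/2})$ and that $\bar\theta_n$ is consistent. For each $j$,

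$$e_j(\bar\theta_n,\hat P_n)-e_j(\theta,\hat P_n)=(D_j+o_p(1))\cdot(\bar\theta_n-\theta).$$

Using $k$ indices with linearly independent $D_j$, we obtain $\bar\theta_n-\theta=O_p(n^{-1/2})$.

We now work in the chart of the selected ball. For a positive integer $J$, let $e$ and $u$ be the vectors of the first $J$ of the $e_j$ and $u_j$. Let $D$ be the $J\times k$ matrix with rows $D_j$, and let $\Omega$ be the covariance matrix of $u$. Each of these is a function of $(\tau,P)$. Define

$$W=-J\big(\Omega+JDD^T+J^{-1}\mathrm{Id}\big)^{-1}D,\qquad \hat\theta_n=\bar\theta_n+W(\bar\theta_n,\hat P_n)^T\,e(\bar\theta_n,\hat P_n), \tag{4.4}$$

with $J=J_n$ to be chosen. If this point is outside the chart, keep $\bar\theta_n$.

Fix $c$. The nonrandom vector $\beta_J=W(\theta,P)c$ minimizes

$$\|u(\beta)\|^2+J|D(\beta)+c|^2+J^{-1}|\beta|^2$$

over $\mathbb R^J$. By comparison with any fixed $\beta$ having $D(\beta)=-c$, the minimum is at most $\|c\cdot\psi\|^2+o(1)$ as $J\to\infty$. Moreover $u(\beta_J)$ is the orthogonal sum of $-D(\beta_J)\cdot\psi$ and an element of $\mathscr S_0$. Consequently

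$$D(\beta_J)\to-c,\qquad\|u(\beta_J)-c\cdot\psi\|\to0,\qquad|\beta_J|=O(J^{1/2}). \tag{4.5}$$

It remains to choose $J_n$ independently of $P$. Set

$$\begin{aligned}\epsilon_{n,J}={}&\sup_{\tau\in B,\ |\tau-\theta|\le n^{-1/4}}\Big\{(1+|D|)\,|W(\tau,\hat P_n)-W|+|D(\tau,\hat P_n)-D|\Big\}\\&+n^{1/2}\Big|e(\theta,\hat P_n)-\int u\,d\hat P_n\Big|.\end{aligned}$$

Fix $J$. The entries of $D$ and $\Omega$ are integrals, with respect to powers of $P$, of bounded kernels that are uniformly continuous on $B$ in the supremum norm. Also $W$ is uniformly continuous in $(\Omega,D)$ on bounded sets where $\Omega$ is nonnegative definite. Hence (2.4) and a finite net in $B$ show that $\epsilon_{n,J}\to0$ in probability, uniformly over all $\theta\in B$ and all $P$ with $e(\theta,P)=0$. We can therefore choose $J_n\to\infty$, depending only on the kernels and on $B$, so that $P(\epsilon_{n,J_n}>1/J_n)\to0$ for all such $P$.

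Let $J=J_n$ and $\hat\beta=W(\bar\theta_n,\hat P_n)c$. Both $\hat\beta-\beta_J$ and $D(\hat\beta)-D(\beta_J)$ have norm $O_p(1/J)$. Furthermore,

$$e(\bar\theta_n,\hat P_n)=\int u\,d\hat P_n+D\,(\bar\theta_n-\theta)+O_p(n^{-1/2}J^{-1}),\qquad\Big|\int u\,d\hat P_n\Big|=O_p(n^{-1/2}J^{1/2}).$$

Substitution in (4.4) gives

$$c\cdot(\hat\theta_n-\theta)=\int u(\beta_J)\,d\hat P_n+(c+D(\hat\beta))\cdot(\bar\theta_n-\theta)+O_p(n^{-1/2}J^{-1/2}).$$

Since $\beta_J$ is nonrandom, (4.5) now yields (1.2). ∎

Suppose that $e_j(\tau,\cdot)$ vanishes on $\mathscr P_\tau$ for all $j$ and $\tau$. Differentiating $e_j(\theta_t,P_t)=0$ shows that every tangent pair is formal. The estimator is then efficient as soon as the formal pairs $(\Sigma c,c\cdot\psi)$ are shown to be tangent.

## 5. Rank estimators

PROOF OF THEOREM 1.3. Choose a countable uniformly dense subset of $C_c(\mathbb R^p)$ that contains a nonnegative sequence increasing to $1$. For $b,\tilde b$ in this set and $\pi$ as in (3.1), take the kernel

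$$b(z_0)\prod_{l=1}^r\tilde b(z_l)\,\Big[\pi(y_0,\dots,y_r)-\int\pi\prod_{l=0}^rQ_\tau(dy_l\mid z_l)\Big]. \tag{5.1}$$

Enumerate these kernels and multiply them by constants so that $|h_j|\le1/r_j$. By (1.5), the integral in (5.1) and its gradient are jointly continuous in $(\tau,z_0,\dots,z_r)$. Since $b$ and $\tilde b$ have compact support, the kernels satisfy the assumptions of Section 4. Their values at the data are functions of $R_n$.

If $P$ has covariate law $\nu$, then $e_j(\tau,P)$ is a constant multiple of the difference between the expectations of $b(z_0)\prod\tilde b(z_l)\,\pi$ under $P$ and under $Q_{\tau,\nu}$. Letting $\tilde b\uparrow1$, we see that all $e_j(\tau,P)$ vanish exactly when the two copulas agree. Thus (b) gives (4.1).

By (1.5), (a) and dominated convergence, $Q_{\tau,\nu}$ is differentiable in quadratic mean at $\theta$, and $E(\ell\mid Z)=0$. Differentiating $e_j(\tau,Q_{\tau,\nu})=0$ gives

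$$D_j=-Eu_j\ell. \tag{5.2}$$

We claim that

$$\mathscr S=\{s\in\mathscr R:E(s\mid Z)=0\}. \tag{5.3}$$

The kernels (5.1) have conditional mean zero given the covariates, so $E(u_j\mid Z)=0$. Their expectations depend only on the copula, so $u_j\in\mathscr T^\perp=\mathscr R$. Conversely, let $s$ belong to the right side of (5.3) and be orthogonal to $\mathscr S$. As $\tilde b\uparrow1$, the influence function of (5.1) converges boundedly to that of $b(z_0)\pi$ minus a function of $z$. Hence $s\perp\mathscr R$, and $s=0$. This proves (5.3).

Taking $r=0$ in (3.1) shows that $\mathscr R$ contains $L_0^2(\nu)$. Therefore $E(\ell^*\mid Z)=0$, and $\ell^*$ is the projection of $\ell$ on $\mathscr S$. By (5.2), conditions (c) and (4.2) are equivalent. Moreover, $(a,s)$ is formal exactly when $s-a\cdot\ell^*\perp\mathscr S$.

Theorem 4.1 now applies. Since $c\cdot\psi\in\mathscr S$ and $(\Sigma c,c\cdot\psi)$ is formal, we have $\psi=\Sigma\ell^*$. Since every $(a,a\cdot\ell^*)$ is formal, $\Sigma=(\mathscr I^*)^{-1}$.

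Apply Proposition 3.1 to $Q_{\theta+ta,\nu}$, and follow $H_t$ by the quantile functions of $P$. This gives a family through $P$ that lies in $\mathscr P_{\theta+ta}$ and has score $a\cdot\ell^*$. Taking $a=\Sigma c$ proves that the estimator is efficient.

We turn to the posterior. Set

$$\Delta_n=n^{-1/2}\sum_l\ell^*(X_l),\qquad L_n(a)=\frac{\Lambda_n(\theta+n^{-1/2}a)}{\Lambda_n(\theta)},\qquad L_n^0(a)=\exp\big(a\cdot\Delta_n-\tfrac12a^T\mathscr I^*a\big).$$

Both assertions about the posterior follow on normalizing, once we show that

$$\int(1+|a|)\,\big|L_n(a)\,w(\theta+n^{-1/2}a)-L_n^0(a)\,w(\theta)\big|\,da=o_p(1). \tag{5.4}$$

For each $a$, the proof of Theorem 1.2 shows that $L_n(a)-L_n^0(a)=o_p(1)$ and that $L_n(a)$ is uniformly integrable, with mean at most one. Restrict to the event $|\Delta_n|\le K$ and take expectations. Dominated convergence then proves (5.4) with the integral taken over any bounded set.

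For the tails, note that $e_j(\theta,Q_{\tau,\nu})=-e_j(\tau,P)$. By (4.1), (4.2) and compactness, there are $J$ and $\delta>0$ such that

$$\max_{j\le J}|e_j(\theta,Q_{\tau,\nu})|\ge\delta|\tau-\theta|$$

on the support of $w$. Let $E_n$ be the event that $n^{1/2}\max_{j\le J}|e_j(\theta,\hat P_n)|\le K$. It is determined by $R_n$ and has probability at least $1-3J/K$ under $P$. For $\tau=\theta+n^{-1/2}a$ in the support of $w$, the bounded differences inequality gives

$$E\big[1_{E_n}L_n(a)\big]\le Q_{\tau,\nu}^n(E_n)\le\exp\big\{-\tfrac12(\delta|a|-K-2)_+^2\big\}.$$

This controls the tails of the first term in (5.4). Those of the second are controlled by $\Delta_n=O_p(1)$. Since $K$ is arbitrary, (5.4) holds. ∎

PROOF OF COROLLARY 1.1. In case (i) only (c) needs proof. If $a\cdot\ell^*=0$, then $s=a\cdot\ell$ satisfies (3.2). The margins of a copula do not depend on $\theta$, so all the $A_i$ vanish. Thus $s$ is orthogonal to all polynomials. Hence $s=0$ and $a=0$.

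In case (ii) let $f$ be the density of $\varepsilon$. The derivative of $\sqrt{f(y-\theta\cdot z)}$ in $L^2$ is $-z(\sqrt f)'(y-\theta\cdot z)$. This gives (1.5) and (a). For two independent observations,

$$P(Y_1<Y_0\mid Z_0,Z_1)=\Psi(\theta\cdot(Z_0-Z_1)),\qquad\text{where }\ \Psi'(x)=\int f(x+y)f(y)\,dy>0.$$

Since $Z$ has nonsingular covariance matrix, (b) follows. If $a\cdot D_j=0$ for all the kernels (5.1) with $r=1$, then $a\cdot(Z_0-Z_1)\,\Psi'(\theta\cdot(Z_0-Z_1))=0$ almost surely, so $a=0$. This proves (4.2), and hence (c). ∎

## 6. Estimators of a group parameter

The models of Theorem 1.1 have a common form. A Lie group $G$ acts smoothly on a manifold $M$, a closed subgroup $N$ preserves a class $\mathscr F$ of distributions, $\Theta=G/N$, and $\mathscr P_{gN}=\{gF:F\in\mathscr F\}$.

In (S), $\mathscr F$ is the class of $K$-invariant laws and $N$ is the normalizer of $K$. In the other models $M$ is a product, $\mathscr F$ is the class of product measures, and the groups are as follows.

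- In (T), $g$ acts by $(z,y)\mapsto(z,g^zy)$ and $N$ is trivial.
- In (R), $G$ consists of the maps $(z,y)\mapsto(z,y+\tau\cdot z+c)$, and $N$ of those with $\tau=0$.
- In (I), $G$ is the affine group, and $N$ consists of the maps that permute, rescale and shift the coordinates.

A *test function* is a smooth function of compact support. For $\xi$ in the Lie algebra of $G$, let $V_\xi$ denote differentiation along the flow $\exp(t\xi)$. By Huber's formula [20], a real random variable $S$ has finite Fisher information exactly when $\varphi\mapsto E\varphi'(S)$ is bounded in the $L^2$ norm on test functions. In that case $E\varphi'(S)=E\varphi(S)\sigma(S)$, where the location score $\sigma$ is nonzero and has mean zero.

**LEMMA 6.1.** *Suppose that $\alpha E\varphi'(S)+\beta ES\varphi(S)$ is bounded in the $L^2$ norm on test functions of mean zero. If $\beta\ne0$, then $ES^2<\infty$. If $\alpha\ne0$, then $S$ has finite Fisher information.*

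PROOF. The mean is a bounded functional, so the bound extends to all test functions. Take $\varphi(x)=x\kappa(x/r)$, where $\kappa$ is a test function with $0\le\kappa\le1=\kappa(0)$. Then $\varphi^2\le x\varphi$, and $\varphi'$ is bounded uniformly in $r$. Hence $|\beta|\,\|\varphi\|^2\le C(1+\|\varphi\|)$. Letting $r\to\infty$ proves the first assertion. The term $\beta ES\varphi(S)$ is therefore always bounded, and the second assertion follows. ∎

PROOF OF THEOREM 1.1. In (S) use the kernels $\varphi-\bar\varphi$, where $\varphi$ is a test function and the bar denotes the average over $K$. In the product models use

$$\varphi(x)\tilde\varphi(x')-\varphi^{(i)}(x)\tilde\varphi^{(i)}(x'). \tag{6.1}$$

Here $\varphi$ and $\tilde\varphi$ are products of test functions of the components, and the superscript means that their $i$th factors are exchanged. In each case a distribution belongs to $\mathscr F$ exactly when all the kernels have mean zero. It suffices to use countably many test functions, dense for $C^1$ convergence with common compact supports.

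Choose countably many smooth local sections $g(\tau)$ of $G\to\Theta$. For each choose a test function $\zeta$ on its domain, in such a way that the sets $\{\zeta\ne0\}$ cover $\Theta$. Let the $h_j$ be the kernels above, evaluated at $g(\tau)^{-1}x$ and $g(\tau)^{-1}x'$, multiplied by $\zeta(\tau)$, and normalized. They satisfy the assumptions of Section 4, and all $e_j(\tau,P)$ vanish exactly when $P\in\mathscr P_\tau$.

Condition (4.1) is thus identifiability. It is immediate in (S) and (T). In (R), if $\varepsilon+c\cdot Z$ is independent of $Z$, then $c\cdot Z$ is constant and $c=0$. In (I) it is the following consequence of the Darmois–Skitovich theorem, which needs no moments [11]: under the stated condition on $S$, a nonsingular matrix $B$ for which $BS$ has independent components is a product of a permutation matrix and a diagonal matrix.

It remains to show that every formal pair $(a,\ell)$ is tangent, and that $\ell=0$ forces $a=0$. The latter is (4.2).

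Choose a section with $\zeta(\theta)\ne0$, and put $g=g(\theta)$, $F=g^{-1}P$ and $s=\ell\circ g$. Define $\xi$ by $g(\theta+ta)=g\exp(t\xi+o(t))$. We will find $\eta$, differing from $\xi$ by an element of the Lie algebra of $N$, and $s_1\in L^2(F)$ such that

$$\int V_\eta\varphi\,dF=\int\varphi s_1\,dF\ \text{ for all test functions},\qquad s-s_1\text{ is the score of a family }F_t\in\mathscr F. \tag{6.2}$$

By Propositions 2.2 and 2.1, the family $g\exp(t\eta)F_t$ then has score $\ell$. Its parameter $g\exp(t\eta)N$ has derivative $a$, so the pair is tangent. We will use the fact that any $s_0\in L^2_0(F)$ is the score of the family proportional to $(1+ts_0/2)^2F$.

*Model* (S). Equation (4.3) says that $\int V_\xi(\varphi-\bar\varphi)\,dF=\int\varphi(s-\bar s)\,dF$. Let $\bar\xi$ be the average of $\xi$ under the adjoint action of $K$. Then $\exp(t\bar\xi)$ commutes with $K$, so it lies in $N$. Invariance of $F$ gives $\int V_{\bar\xi}\varphi\,dF=\int V_\xi\bar\varphi\,dF$. Thus (6.2) holds with $\eta=\xi-\bar\xi$ and $s_1=s-\bar s$. If $s=0$, then $\exp(t\eta)F=F$ by Proposition 2.2, and identifiability gives $a=0$.

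*The product models.* Let $\varphi$ be a product of test functions in which two factors, the $i$th and the $j$th, have mean zero. In (6.1) the functions $\varphi$, $\varphi^{(i)}$ and $\tilde\varphi^{(i)}$ then all have mean zero. Choosing $\tilde\varphi$ of mean one, we obtain from (4.3) that

$$\int V_\xi\varphi\,dF=\int\varphi s\,dF. \tag{6.3}$$

Suppose that the first part of (6.2) has been established. Since $\exp(t(\xi-\eta))F$ is a product measure, $\int V_{\xi-\eta}\varphi\,dF=0$ for these $\varphi$. By (6.3), $s-s_1$ is orthogonal to all of them. The orthogonal decomposition of $L^2$ of a product measure then shows that $s-s_1$ is a sum of functions of single components. It is therefore the score of a family of product measures. So only the first part of (6.2) needs proof. We also note that if $s=0$, then $s_1$ is such a sum.

*Model* (T). Let $\rho=P(Z=1)$, and let $V^0_\xi$ be the vector field of $\xi$ on the space of $Y$. Apply (6.3) to $(z-\rho)\varphi(y)$. The left side is $\rho(1-\rho)\int V_\xi^0\varphi\,dF_0$. This functional is thus bounded in $L^2(F_0)$ on test functions of mean zero, and hence on all test functions. Write $\int V^0_\xi\varphi\,dF_0=\int\varphi\sigma\,dF_0$, and take $\eta=\xi$ and $s_1=z\sigma(y)$. If $s_1$ is a sum of functions of single components, then $\sigma$ is constant and hence zero. In that case $\exp(t\xi)$ preserves $F_0$, and $a=0$.

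*Model* (R). If $a=0$, take $\eta=0$ and $s_1=0$. Otherwise (6.3) gives

$$|E(a\cdot Z)b(Z)|\;|E\varphi'(\varepsilon)|\le\|s\|\,\|b\|\,\|\varphi\|$$

for test functions $b$ and $\varphi$ of mean zero. Since $a\cdot Z$ is nondegenerate, the first factor is nonzero for some $b$. Hence $\varepsilon$ has finite information, with location score $\sigma$. The second factor is then nonzero for some $\varphi$, so $a\cdot Z$ has finite variance. Let $\mu$ be its mean, and take

$$V_\eta=(a\cdot z-\mu)\,\partial_y,\qquad s_1=(a\cdot z-\mu)\sigma(y).$$

This $s_1$ is nonzero and orthogonal to all functions of a single component. Thus $s\ne0$. In fact the least possible value of $\|s\|^2$ is $\mathscr I\operatorname{Var}(a\cdot Z)$, which with (1.3) gives the formula in Section 1.

*Model* (I). Write $V_\xi=\sum_i(\xi_{i0}+\sum_j\xi_{ij}x_j)\partial_i$. In (6.3), fix the factors other than $\varphi_i$ and $\varphi_j$, each with mean one. We obtain

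$$\big|\xi_{ij}\,E\varphi_i'(S_i)\,ES_j\varphi_j(S_j)+\xi_{ji}\,ES_i\varphi_i(S_i)\,E\varphi_j'(S_j)\big|\le C\|\varphi_i\|\,\|\varphi_j\|.$$

Suppose that $\xi_{ij}\ne0$. Since $S_j$ is nondegenerate, we can fix $\varphi_j$ with $ES_j\varphi_j(S_j)\ne0$. By Lemma 6.1, $S_i$ has finite information, with location score $\sigma_i$. We can then fix $\varphi_i$ with $E\varphi_i'(S_i)\ne0$. By the lemma again, $S_j$ has finite variance. Let $\mu_j$ be its mean, and take

$$V_\eta=\sum\xi_{ij}(x_j-\mu_j)\partial_i,\qquad s_1=\sum\xi_{ij}\,\sigma_i(x_i)(x_j-\mu_j),$$

where the sums are over $i\ne j$ with $\xi_{ij}\ne0$. The first part of (6.2) holds by Fubini's theorem.

Finally, suppose that $s=0$. Then the terms of $s_1$ belonging to each unordered pair $\{i,j\}$ must cancel. If $\xi_{ij}\ne0$, this makes both $\sigma_i$ and $\sigma_j$ affine functions, so that $S_i$ and $S_j$ are both normal. This is excluded. Hence $\xi$ lies in the Lie algebra of $N$, and $a=0$. ∎
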